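# Local Convergence of Higher-Order Interior-Point Algorithms for Degenerate Monotone Semidefinite LCP

Claude

*Autonomous unpublished manuscript*

## Abstract

On a monotone linear complementarity problem with no strictly complementary solution, standard interior-point algorithms converge only linearly, but second-order predictor arcs restore superlinear convergence. We determine what arcs of order $p$ achieve over the semidefinite cone. On a strictly feasible problem that misses strict complementarity by $d\ge1$ dimensions, an order-$p$ predictor with accurate recentering eventually takes steps of length $\Omega(d^{-1/(p+1)}/\log 2d)$. The exponent is optimal for arcs that span $p$ dimensions and stay in a Frobenius-norm neighborhood of the central path, so no fixed order makes such methods superlinear on all problems. We also show that Newton algorithms with bounded iterates in a wide neighborhood, and residuals of the order of the gap, cannot converge Q-superlinearly on any degenerate instance.

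## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with $X\bullet Y=\operatorname{tr}XY$. The monotone semidefinite linear complementarity problem [9] asks for a pair satisfying

$$(X,Y)\in\mathcal F,\qquad X\succeq0,\qquad Y\succeq0,\qquad X\bullet Y=0. \tag{1}$$

Here $\mathcal F\subset\mathbb S^n\times\mathbb S^n$ is an affine subspace of dimension $n(n+1)/2$ whose direction space $\mathcal L$ is monotone: $U\bullet V\ge0$ for $(U,V)\in\mathcal L$. The optimality conditions of a semidefinite program have this form. So does the monotone LCP in vectors $(x,y)$, if we take $X=\operatorname{diag}(x)$ and constrain only the diagonal of $Y$. The following assumption is in force throughout.

**Assumption 1** *Problem (1) has a solution.*

The *defect* of the problem is

$$d=n-\max\{\operatorname{rank}(X+Y)\mid (X,Y)\text{ solves (1)}\},$$

and the problem is *degenerate* if $d\ge1$. In the vector case, $d$ counts the indices at which both $x_i$ and $y_i$ vanish in every solution.

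Monteiro and Wright [13] found two effects of degeneracy in the vector case. First, Newton-based algorithms in a broad class cannot converge superlinearly. Second, the linear rate obeys a root law: for $0<d<n$, the predictor-corrector algorithm has asymptotic ratio at most $1-c/d^{1/4}$, whatever the data. Later, Sturm [16] and Stoer, Wechs, and Mizuno [15] obtained superlinear convergence with arcs of order two or more. Both effects thus appear to be artifacts of first-order steps.

We ask whether this is true of (1). Does some fixed order overcome degeneracy, or does every order have its own root law? For arcs that follow the central path, the second alternative holds, and the root for order $p$ is the $(p+1)$-st. In particular, cubic arcs are needed just to recover the fourth root of [13].

The classical superlinear convergence results for semidefinite problems assume $d=0$; see [8, 10]. For degenerate semidefinite programs the central path converges [6], but its derivative does not [5]. Basu and Mohammad-Nezhad [1] showed that the path is analytic in a problem-dependent fractional power of its parameter. Mohammad-Nezhad, Sampourmahani, and Terlaky [11] use ramification and higher-order predictors to obtain superlinear methods without strict complementarity. Our concern is different: we fix the order and seek rates that are uniform over the data. The only published guarantee of this kind that we know is the global ratio $1-c/\sqrt n$.

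Section 2 shows that the rescaled central path converges to a curve generated by one triangular matrix. Section 3 uses this curve to extend the impossibility theorem of [13] to every degenerate instance of (1). The result allows infeasible iterates and does not require a strictly feasible point.

Section 4 treats strictly feasible problems. An order-$p$ predictor, followed by $\mathcal O(\log (p+1)+\log\log 4n)$ centering steps, has asymptotic ratio at most

$$1-\frac{p+1}{2000\,(p+1+\log d)}\;d^{-1/(p+1)}.$$

For $p\ge2$ this improves the exponent in the global ratio even when $d=n$. An order of $\mathcal O(\log 2d)$ eventually halves the path parameter at every iteration. The main tool is an inequality for sums of fractional powers that does not depend on the spacing of the exponents.

In Section 5 we construct, for all $p\ge1$ and $d\ge4p$, a semidefinite program of defect $d$ with the following property. No arc that spans $p$ dimensions and stays in a Frobenius-norm neighborhood achieves a ratio below $1-C(p+1)d^{-1/(p+1)}$. The upper and lower bounds on the step differ by a factor $\mathcal O(p+\log d)$. We do not know whether the logarithm is needed.

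We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{Sym}Z=(Z+Z^T)/2$. Logarithms are natural unless a base is shown. A pair is *strictly feasible* if it lies in $\mathcal F$ and both matrices are positive definite. For iterates $(X^k,Y^k)$ we put $\mu_k=X^k\bullet Y^k/n$. For nonsingular $R$ and $\nu>0$, the *scaling*

$$T_{R,\nu}(U,V)=(R^{-1}UR^{-T},\ \nu^{-1}R^TVR)$$

preserves monotonicity and replaces $UV$ by a matrix similar to $UV/\nu$. Numerical constants are not optimized.

## 2 The Central Path: Limiting Behavior

Kojima, Shindoh, and Hara [9] proved that if (1) has a strictly feasible pair, then for each $\mu>0$ exactly one strictly feasible pair satisfies $XY=\mu I$. Put $\theta=0$ if (1) has a strictly feasible pair and $\theta=1$ otherwise. By Assumption 1, their theorem applies to $\mathcal F+\theta\mu(I,I)$. It defines a path by

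$$(X(\mu),Y(\mu))\in\mathcal F+\theta\mu(I,I),\qquad X(\mu)Y(\mu)=\mu I,\qquad X(\mu)\succ0 .$$

Our first lemma is the usual consequence of monotonicity.

**Lemma 2.1** *The path is bounded on $(0,1]$. For each $C_0$ there is $C_1$ such that, for $\mu\in(0,1]$, every positive semidefinite pair with*

$$\|(X,Y)\|\le C_0,\qquad X\bullet Y\le n\mu,\qquad \operatorname{dist}((X,Y),\mathcal F)\le C_0\mu$$

*satisfies $X\preceq C_1X(\mu)$ and $Y\preceq C_1Y(\mu)$. If $\theta=0$ and $(X,Y)\in\mathcal F$, one can take $C_1=2n$.*

*Proof.* For $(X',Y')\in\mathcal F+\theta\mu(I,I)$, monotonicity gives

$$X(\mu)\bullet Y'+X'\bullet Y(\mu)\le n\mu+X'\bullet Y'.$$

If $\theta=0$, boundedness follows by fixing a strictly feasible $(X',Y')$. If $\theta=1$, take $(X',Y')=(\tilde X+\mu I,\tilde Y+\mu I)$ with $(\tilde X,\tilde Y)$ a solution. This yields $\operatorname{tr}(X(\mu)+Y(\mu))\le2n+\operatorname{tr}(\tilde X+\tilde Y)$.

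The pair $(X-X(\mu),Y-Y(\mu))$ is bounded and lies within $\mathcal O(\mu)$ of $\mathcal L$. The inner product of its components is therefore at least $-C\mu$, with $C=0$ in the last case of the lemma. Expanding and dividing by $\mu$ gives

$$X\bullet X(\mu)^{-1}+Y\bullet Y(\mu)^{-1}\le 2n+C,$$

which implies both matrix inequalities. ∎

The path is semialgebraic and bounded, so near $0$ it is a convergent power series in a fractional power of $\mu$, as in [1]. Rellich's theorem [7, Chapter II] states that a symmetric matrix depending analytically on one real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis. Hence, for small $\mu$,

$$X(\mu)=Q(\mu)\Lambda(\mu)Q(\mu)^T,\qquad \Lambda=\operatorname{diag}(\lambda_i),$$

where $Q$ is orthogonal and $Q,\Lambda$ are series of the same kind. Let $a_i$ be the leading exponent of $\lambda_i$, ordered so that $a_1\le\dots\le a_n$. Since $\lambda_i$ and $\mu/\lambda_i$ are bounded, $a_i\in[0,1]$.

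The limit of the path solves (1). Applying Lemma 2.1 to an arbitrary solution shows that the limit maximizes $\operatorname{rank}(X+Y)$. Therefore

$$d=|\{i\mid 0<a_i<1\}|. \tag{2}$$

Set $G=Q\Lambda^{1/2}$, and define the rescaled path

$$(\bar X_\mu(s),\bar Y_\mu(s))=T_{G(\mu),\mu}(X(s\mu),Y(s\mu)).$$

For a matrix $Z$ we write $s^Z=\exp(Z\log s)$.

**Lemma 2.2** *There is a diagonalizable lower triangular matrix $A$ with diagonal $(a_i)$ such that, as $\mu\to0$, the rescaled path converges to*

$$\bar X(s)=s^{A/2}s^{A^T/2},\qquad \bar Y(s)=s\bar X(s)^{-1}.$$

*The convergence holds with all derivatives, uniformly on compact subsets of $(0,\infty)$.*

*Proof.* Let $A_\mu=2\mu G^{-1}G'$ and $U=\operatorname{Sym}A_\mu=\mu G^{-1}X'G^{-T}$, where primes now denote derivatives in $\mu$. The pair $\mu(X'-\theta I,Y'-\theta I)$ lies in $\mathcal L$. After scaling, monotonicity reads

$$(U-\theta\mu\Lambda^{-1})\bullet(I-U-\theta\Lambda)\ge0,$$

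so $U$ is bounded. The skew-symmetric matrix $\Omega=\mu Q^TQ'$ tends to zero, and

$$(A_\mu)_{ii}=\mu\lambda_i'/\lambda_i\to a_i,\qquad (A_\mu)_{ij}=2\Omega_{ij}\sqrt{\lambda_j/\lambda_i}\quad(i\ne j).$$

Thus $(A_\mu)_{ij}\to0$ when $i\neq j$ and $a_i\le a_j$. The other off-diagonal entries equal $2U_{ij}-(A_\mu)_{ji}$ and are bounded. Consequently the fractional power series of $A_\mu$ has no negative powers, and it has a limit $A$.

The matrix $A$ is block lower triangular, and its diagonal blocks are distinct multiples of the identity. It is therefore diagonalizable. The series also shows that $A_{s\mu}\to A$ locally uniformly with all derivatives in $s$.

Finally, $F_\mu(s)=G(\mu)^{-1}G(s\mu)$ solves $2s\,\partial_sF_\mu=F_\mu A_{s\mu}$ with $F_\mu(1)=I$. Hence $F_\mu(s)\to s^{A/2}$ with all derivatives. The result follows from $\bar X_\mu=F_\mu F_\mu^T$ and $\bar Y_\mu(s)=s\bar X_\mu(s)^{-1}$. ∎

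In the vector case $A$ is diagonal with entries $0$, $1/2$, and $1$, by the estimates in [13, Section 2]. In general, other exponents occur and the eigenvectors rotate. Monotonicity restricts both phenomena. The midpoint argument in part (b) below resembles the use of mediated sets by Reznick [14].

**Lemma 2.3** *The following statements hold.*

*(a) For $s,t>0$, we have $\operatorname{tr}\bar X(s)+\operatorname{tr}\bar Y(s)\le n(1+s)$ and $\bar X(s)\bullet\bar Y(t)\le n(s+t)$.*

*(b) If $d\ge1$, then $A$ has an eigenvalue in $[1/3,2/3]$.*

*Proof.* Let $\Pi_a$ be the spectral projector of $A$ at $a$, taken to be zero if $a$ is not an eigenvalue. Put $f_c=\sum_{a+b=2c}\operatorname{tr}(\Pi_a\Pi_b^T)$. Then

$$\bar X(s)\bullet\bar Y(t)=t\,\|(s/t)^{A/2}\|^2=t\operatorname{tr}\bar X(s/t)=\sum_cf_c\,s^ct^{1-c}. \tag{3}$$

Take finitely many $b_j\in\mathbb R$ and $s_j>0$, and let $m(c)=\sum_jb_js_j^c$. If $m(0)=m(1)=0$, then $\sum_jb_j(X(s_j\mu),Y(s_j\mu))\in\mathcal L$. Scaling and passing to the limit, we obtain

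$$\sum_cf_c\,m(c)\,m(1-c)\ge0 .$$

Distinct powers of $s$ are linearly independent, so $m$ can be prescribed freely on any finite set. It follows that

$$f_{1/2}\ge0,\qquad f_c+f_{1-c}=0\quad\text{for }c\in(0,1),\ c\ne1/2. \tag{4}$$

By (3), (4), and the value at $s=1$,

$$\operatorname{tr}\bar X(s)+\operatorname{tr}\bar Y(s)=n(1+s)-f_{1/2}(1-\sqrt s)^2.$$

This proves the first inequality in (a), and (3) then gives the second.

For (b), let $a$ be an eigenvalue nearest to $1/2$, at distance $r$. By (2), $r<1/2$. Suppose that $r>1/6$. The midpoint of two distinct eigenvalues on the same side of $1/2$ is at distance greater than $r$ from $1/2$. For eigenvalues on opposite sides, the distance is at most $(1/2-r)/2<r$. So neither $a$ nor $1-a$ is such a midpoint, and

$$f_a+f_{1-a}=\|\Pi_a\|^2+\|\Pi_{1-a}\|^2>0,$$

contradicting (4). ∎

The next lemma removes $n$ from the estimates.

**Lemma 2.4** *Let $\Phi$ be $\bar X$ or $\bar Y$. There is a diagonal matrix function $\ell(s)$, each diagonal entry of which is $0$, $1$, or $s$, such that*

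$$\|\Phi(s)-\ell(s)\|\le4d\max(1,s)\qquad\text{for all }s>0.$$

*Proof.* The triangular matrices $s^{A/2}$ and $s^{(I-A)/2}$ have squared norms $\operatorname{tr}\bar X(s)$ and $\operatorname{tr}\bar Y(s)$. By Lemma 2.3(a) and (2), their strictly triangular parts $N_1,N_2$ satisfy

$$\|N_1\|^2+\|N_2\|^2\le\sum_i(1+s-s^{a_i}-s^{1-a_i})\le d(1-\sqrt s)^2\le d\max(1,s).$$

Their diagonal parts have spectral norm at most $\max(1,\sqrt s)$. Hence

$$\|\bar X(s)-\operatorname{diag}(s^{a_i})\|\le(2\sqrt d+d)\max(1,s).$$

Deleting the $d$ entries with fractional exponents adds at most $\sqrt d\max(1,s)$. The same argument applies to $\bar Y(s)=s^{(I-A^T)/2}s^{(I-A)/2}$. ∎

## 3 Newton Algorithms: Local Convergence

Let $H_P(Z)=\operatorname{Sym}(PZP^{-1})$ be the symmetrization of Zhang [18]. We consider the following matrix version of the framework of [13].

(a) The iterates are positive definite and bounded, and $\mu_k\to0$.

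(b) There are $\gamma\in(0,1)$ and nonsingular matrices $P_k$ with $H_{P_k}(X^kY^k)\succeq\gamma\mu_kI$.

(c) We have $(X^{k+1},Y^{k+1})=(X^k,Y^k)+\alpha_k(\Delta X^k,\Delta Y^k)$, where $\alpha_k\in(0,1]$, $\sigma_k\ge0$, and
$$H_{P_k}(X^k\Delta Y^k+\Delta X^kY^k)=\sigma_k\mu_kI-H_{P_k}(X^kY^k).$$

(d) The residuals satisfy $\operatorname{dist}((X^k,Y^k),\mathcal F)=\mathcal O(\mu_k)$.

For the NT and HKM directions, (b) is the usual wide neighborhood $\lambda_{\min}(X^kY^k)\ge\gamma\mu_k$. For the AHO direction it reads $\operatorname{Sym}(X^kY^k)\succeq\gamma\mu_kI$.

**Theorem 3.1** *If $d\ge1$ and (a)–(d) hold, there is $\epsilon>0$ such that $\liminf_k\mu_{k+1}/\mu_k\ge\epsilon$. If the iterates lie in $\mathcal F$, then $\epsilon$ can be chosen to depend only on $n$ and $\gamma$.*

The proof in [13] follows one coordinate at which $x_i$ and $y_i$ are both small. No fixed coordinate is available here, and the next lemma takes its place.

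**Lemma 3.2** *If $d\ge1$ and $s\in(0,1]$, then $\eta=\lambda_{\min}(\bar X(s)+\bar Y(s))$ is at most $8ns^{2/9}$.*

*Proof.* Choose $a\in[1/3,2/3]$ and a unit vector $w$ with $A^Tw=aw$. Then $w^T\bar X(t)w=t^a$ for all $t>0$. Put $t=s^a\in[s,1]$. Lemma 2.3(a) gives $\bar X(t)\bullet(\bar Y(s)+tI)\le4nt$. Each eigenvalue $\xi$ of $\bar X(s)$ satisfies $(\xi+t)(s/\xi+t)\ge t\eta$. Hence

$$\bar X(t)\preceq4nt(\bar Y(s)+tI)^{-1}\preceq\frac{4n}\eta(\bar X(s)+tI).$$

Evaluating at $w$ gives $\eta t^a\le8nt$, that is, $\eta\le8ns^{a(1-a)}\le 8ns^{2/9}$. ∎

*Proof of Theorem 3.1.* Fix $s\in(0,1]$, and suppose that $\mu_{k+1}\le s\mu_k$ for infinitely many $k$. By (b) and (c),

$$H_{P_k}(X^kY^{k+1}+X^{k+1}Y^k)=(2-\alpha_k)H_{P_k}(X^kY^k)+\alpha_k\sigma_k\mu_kI\succeq\gamma\mu_kI.$$

Thus every eigenvalue of $X^kY^{k+1}+X^{k+1}Y^k$ has real part at least $\gamma\mu_k$.

Apply $T_{G(\mu_k),\mu_k}$ to both iterates, and use Lemma 2.1 at $\mu_k$ and at $s\mu_k$. Along a subsequence, the scaled iterates converge to positive semidefinite pairs $(X,Y)$ and $(X^+,Y^+)$ with

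$$X,Y,X^+,Y^+\preceq C_1I,\qquad X^+\preceq C_1\bar X(s),\qquad Y^+\preceq C_1\bar Y(s).$$

The matrix $Z=XY^++X^+Y$ satisfies $|\det Z|\ge\gamma^n$ and $\|Z\|_2\le2C_1^2$.

Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $\bar X(s)$, and choose $j$ with $\xi_j+s/\xi_j=\eta$. In the spectral norm, $X^+$ is within $C_1\xi_j$ of a matrix of rank at most $j-1$. Likewise, $Y^+$ is within $C_1s/\xi_j$ of a matrix of rank at most $n-j$. So $Z$ is within $C_1^2\eta$ of a singular matrix, and

$$\gamma^n\le(2C_1^2)^{n-1}C_1^2\eta\le4n(2C_1^2)^ns^{2/9}.$$

This bounds $s$ below by a positive number $\epsilon$. For feasible iterates, $\theta=0$ and $C_1=2n$. ∎

Multiplying consecutive ratios shows that superlinear convergence over any fixed number of steps is also excluded.

## 4 Convergence of the Order-$p$ Predictor-Corrector Algorithm

From now on (1) is strictly feasible, $p\ge1$ is an integer, and $q=p+1$. For a strictly feasible pair and $\nu>0$, define

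$$\delta(X,Y,\nu)=\|\nu^{-1}X^{1/2}YX^{1/2}-I\|.$$

The *local scaling* $T_{X^{1/2},\nu}$ takes $(X,Y)$ to $(I,I+F)$, where $\|F\|=\delta(X,Y,\nu)$. Let $\mathcal L'$ be the image of $\mathcal L$. Monotonicity gives

$$\|U\|^2+\|V\|^2\le\|U+V\|^2\qquad\text{for }(U,V)\in\mathcal L'. \tag{5}$$

By a dimension count, each symmetric matrix equals $U+V$ for exactly one pair in $\mathcal L'$.

The predictor below is a power series step of the type introduced by Monteiro, Adler, and Resende [12]. Its $p$ linear systems share one coefficient matrix.

**Order-$p$ Algorithm.** Choose $\delta_0\in(0,1/25]$, $\nu_0>0$, and a strictly feasible pair with $\delta(X^0,Y^0,\nu_0)\le\delta_0$. For $k=0,1,\dots$, perform these steps.

1. In the local scaling at $(X^k,Y^k,\nu_k)$, find $(U_j,V_j)\in\mathcal L'$ with
$$U_1+V_1=-I,\qquad U_j+V_j=-\operatorname{Sym}\sum_{i=1}^{j-1}U_iV_{j-i}\quad(2\le j\le p). \tag{6}$$
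Let $(\hat X(\alpha),\hat Y(\alpha))\in\mathcal F$ be the pair whose scaled form is $(I,I+F)+\sum_{j=1}^p\alpha^j(U_j,V_j)$.

2. Call $\alpha\in[0,1)$ *acceptable* if this pair is strictly feasible and $\delta(\hat X(\alpha),\hat Y(\alpha),(1-\alpha)\nu_k)\le1/4$. Let $\alpha_k$ be the supremum of those $\alpha$ for which all of $[0,\alpha]$ is acceptable. If $\alpha_k=1$, stop; the endpoint solves (1).

3. Put $\nu_{k+1}=(1-\alpha_k)\nu_k$. Starting from $(\hat X(\alpha_k),\hat Y(\alpha_k))$, take centering steps at $\nu_{k+1}$ until $\delta\le\delta_0$, and call the result $(X^{k+1},Y^{k+1})$. A centering step adds, in the current local scaling, the pair $(U,V)\in\mathcal L'$ with $U+V=-F$.

A centering step produces $(I+U,I-U)$ with $\|U\|\le\delta$, so the new proximity is at most $\delta^2$. Step 3 therefore needs at most $\lceil\log_2\log_4(1/\delta_0)\rceil$ centering steps.

**Theorem 4.1** *Assume that (1) is strictly feasible, that $d\ge1$ and $\delta_0\le(110d)^{-2q}$, and that the algorithm does not stop. Then $\alpha_k\ge1/(40\sqrt n)$ for all $k$, and*

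$$\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}\le1-\frac{q\,d^{-1/q}}{2000\,(q+\log d)}. \tag{7}$$

*If $p\ge50+5\log_2d$, then $\nu_{k+1}\le\nu_k/2$ for all sufficiently large $k$.*

The algorithm need not know $d$. The choice $\delta_0=(110n)^{-2q}$ is always valid and costs at most $\lceil\log_2(q\log_2(110n))\rceil$ centering steps per iteration. The iteration at which the asymptotic rate sets in may depend on the data.

We prove the theorem after three lemmas. The first collects standard proximity estimates.

**Lemma 4.2** *(a) Suppose $\delta=\delta(X,Y,\nu)<1$, and let $W=X^{-1/2}X(\nu)X^{-1/2}$. Then*

$$(1-\delta)I\preceq W\preceq(1-\delta)^{-1}I,\qquad \max(\|W-I\|,\|W^{-1}-I\|)\le\delta/(1-\delta)^2.$$

*(b) If $(X,Y)\in\mathcal F$ and $T_{R,\nu}(X,Y)=(I+E_1,I+E_2)$ with $\|E_1\|,\|E_2\|\le1/10$, then the pair is strictly feasible and $\delta(X,Y,\nu)\le1/4$.*

*Proof.* In the local scaling the central pair is $(W,W^{-1})$, so $(I-W)\bullet(I+F-W^{-1})\ge0$. Let $w_i$ be the eigenvalues of $W$ and $r=\|W-I\|$. Then

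$$\frac{r^2}{1+r}\le\sum_i\frac{(w_i-1)^2}{w_i}\le\delta r.$$

Thus $r\le\delta/(1-\delta)$ and $(w_i-1)^2/w_i\le\delta^2/(1-\delta)$. The latter inequality means $1-\delta\le w_i\le(1-\delta)^{-1}$, and (a) follows. In (b), the proximity is at most $\|E_1\|+(1+\|E_1\|)\|E_2\|\le0.21$. ∎

Lemma 2.4 controls the limit curve on the positive axis. To bound its Taylor coefficients we need control at complex arguments. Estimating the individual powers of $s$ does not suffice, since nearby exponents can have large coefficients that cancel. The following lemma, proved in the appendix, depends only on the number of exponents.

**Lemma 4.3** *Let $N\ge2$, and let $g(s)=\sum_js^{c_j}E_j$ have at most $N$ terms, with $c_j\in[0,1]$ and real matrices $E_j$. If $\|g(s)\|\le M\max(1,s)$ for all $s>0$, then*

$$\|g(re^{iy})\|\le2M\max(1,r)\,e^{(12+\log N)|y|}\qquad(r>0,\ |y|\le\pi/2).$$

Define

$$\bar\alpha=\frac{q\,d^{-1/q}}{1800\,(q+\log d)}.$$

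**Lemma 4.4** *Let $d\ge1$ and $s_0\in[1,2]$, let $\Phi$ be $\bar X$ or $\bar Y$, and write $\Phi((1-\zeta)s_0)=\sum_j\zeta^j\Phi_j$.*

*(a) If $s_0=1$, then $\|\Phi_j\|_2\le(2500d^2)^j$ for $j\ge1$.*

*(b) We have $\sum_{j>p}\alpha^j\|\Phi_j\|\le1/24$ for $0\le\alpha\le\bar\alpha$. If $p\ge50+5\log_2d$, the same holds for $0\le\alpha\le1/2$.*

*Proof.* Let $g=\Phi-\ell$, with $\ell$ from Lemma 2.4. The exponents of $g$ are midpoints of pairs from a set of at most $d+2$ numbers in $[0,1]$. There are at most $(d+2)(d+3)/2\le6d^2$ of them. Put $L=14+2\log d\ge12+\log(6d^2)$.

On $|\zeta|=\rho<1$, the number $(1-\zeta)s_0$ has modulus at most $4$ and argument at most $\pi\rho/2$ in absolute value. Lemma 4.3 and Cauchy's estimate bound the norm of the $j$-th coefficient of $g((1-\zeta)s_0)$ by

$$32\,d\,e^{2L\rho}\rho^{-j}. \tag{8}$$

By continuity this also holds for $\rho=1$. For $j\ge2$ that coefficient is $\Phi_j$.

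Taking $\rho=1/(2L)$ and using $L\le14d$, we obtain for $s_0=1$

$$\|\Phi_j\|_2\le1+32ed(28d)^j\le(2500d^2)^j.$$

This proves (a). For $\alpha\le\rho/2$, the bound (8) gives

$$\sum_{j>p}\alpha^j\|\Phi_j\|\le64\,d\,e^{2L\rho}(\alpha/\rho)^q. \tag{9}$$

Choose $\rho=q/(2(q+L))$. Then $2L\rho\le q$ and $\rho\ge q/(16(q+\log d))$, so $e\bar\alpha/\rho\le d^{-1/q}/40$. For $\alpha\le\bar\alpha$, the right side of (9) is at most $64\cdot40^{-q}\le1/25$.

With $\rho=1$ and $\alpha\le1/2$, the right side of (9) is at most $64e^{28}d^52^{-q}$. This is at most $1/24$ when $q\ge51+5\log_2d$. ∎

*Proof of Theorem 4.1.* We begin with the global bound. By (5), (6), and the recursion for the Catalan numbers, $\|U_j\|,\|V_j\|\le4^{j-1}n^{j/2}$. For $\alpha\le1/(40\sqrt n)$, each component of the scaled arc therefore moves by at most $1/36$. Lemma 4.2(b) applies at the parameter $(1-\alpha)\nu_k$, because

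$$\frac{\delta_0+1/36+\alpha\sqrt n}{1-\alpha}\le\frac1{10}.$$

Thus $\alpha_k\ge1/(40\sqrt n)$, and $\nu_k\to0$.

Next we compare the computed arc with the Taylor polynomial of the central path. Write $\nu=\nu_k$. In the local scaling at the iterate, expand $(X((1-\zeta)\nu),Y((1-\zeta)\nu))$ as

$$(W,W^{-1})+\sum_{j\ge1}\zeta^j(U_j^*,V_j^*),\qquad (U_j^*,V_j^*)\in\mathcal L'.$$

By Lemma 4.2(a), $W$ and $W^{-1}$ are within $2\delta_0$ of $I$. Passing between this scaling and $T_{G(\nu),\nu}$ changes norms by a factor at most $(1-\delta_0)^{-1}\le1.05$. Lemmas 2.2 and 4.4(a) then give, for large $k$,

$$\|U_j^*\|_2,\ \|V_j^*\|_2\le K^j\quad(1\le j\le p),\qquad K=3000d^2.$$

The product of the two components of the expansion is $(1-\zeta)I$. Equating coefficients and subtracting from (6), we find

$$(U_j-U_j^*)+(V_j-V_j^*)=\operatorname{Sym}\Big[(W-I)V_j^*+U_j^*(W^{-1}-I)-\sum_{i=1}^{j-1}(U_iV_{j-i}-U_i^*V_{j-i}^*)\Big].$$

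Let $e_j=K^{-j}\max(\|U_j-U_j^*\|,\|V_j-V_j^*\|)$. By (5),

$$e_j\le4\delta_0+\sum_{i=1}^{j-1}(e_i+e_{j-i}+e_ie_{j-i}).$$

Since $4^p\delta_0\le1$, induction gives $e_j\le4^j\delta_0$. The constant terms of the two polynomials differ by at most $3\delta_0$ in each component. So, for $\alpha\in[0,1]$, each component of the arc differs from that of the Taylor polynomial by at most

$$2\delta_0(4K)^p. \tag{10}$$

We measure the total error in the scaling at the target point. Let $\alpha\le1/2$ and $\nu'=(1-\alpha)\nu$. For $s\in[1/2,1]$, Lemma 2.4 gives $\|\bar X(s)\|_2,\|\bar Y(s)\|_2\le5d$. Since $\bar X(s)\bar Y(s)=sI$, both inverses have spectral norm at most $10d$. For large $k$, passing from the local scaling to $T_{G(\nu'),\nu'}$ thus enlarges norms by a factor at most $11d$. The error (10) becomes at most

$$22\,d\,\delta_0(12000d^2)^p\le1/100.$$

In this last scaling the central path is $(\bar X_{\nu'},\bar Y_{\nu'})((1-\zeta)s_0)$, where $s_0=1/(1-\alpha)\in[1,2]$. Its value at $\zeta=\alpha$ is $(I,I)$. Suppose $\alpha$ lies in one of the ranges of Lemma 4.4(b). By that lemma and Lemma 2.2, each component of the degree-$p$ Taylor polynomial at $\zeta=\alpha$ is within $1/24+o(1)$ of $I$, uniformly in $\alpha$.

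Since $1/24+1/100<1/10$, Lemma 4.2(b) shows that the whole range is acceptable for large $k$. Hence eventually $\alpha_k\ge\bar\alpha$, and eventually $\alpha_k\ge1/2$ if $p\ge50+5\log_2d$.

Finally, $|\mu_k/\nu_k-1|\le\delta_0$, so $\mu_{k+1}/\mu_k\le1-\bar\alpha+3\delta_0$ for large $k$. We have $\bar\alpha\ge1/(1800d)\ge30\delta_0$, and (7) follows. ∎

## 5 Feasible Algorithms: A Lower Bound for Every Order

We now show that the exponent in (7) cannot be improved by choosing the arc differently. The result covers every continuous curve in the neighborhood that is built from $p$ search directions, however those directions are computed. In particular, it covers polynomials of degree $p$ in any reparametrization of the path parameter.

**Theorem 5.1** *For each $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. For all $p\ge1$ and $d\ge4p$, there is a semidefinite program of order $d+2$ and defect $d$ with a strictly feasible primal-dual pair, for which the following holds. Let $(\hat X(\tau),\hat Y(\tau))$, $\tau\in[0,1]$, be a continuous strictly feasible curve such that*

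*(a) $\delta(\hat X(\tau),\hat Y(\tau),\nu(\tau))\le\beta$ for some numbers $\nu(\tau)>0$, and*

*(b) the matrices $\hat X(\tau)$ lie in an affine subspace of dimension at most $p$.*

*Then*

$$\frac{\nu(1)}{\nu(0)}\ge1-C_\beta\,q\,d^{-1/q}. \tag{11}$$

The usual Frobenius-norm neighborhood corresponds to taking $\nu(\tau)$ to be the normalized gap.

The construction combines a chain of quadratic inequalities, as in familiar examples of slow convergence [3, Example 3.3], with repetition of a constraint, as used by Deza, Nematollahi, and Terlaky [4]. Put $m=d-2p+2\ge d/2$ and $x_0=1$. The problem is to minimize $x_q$ over $x\in\mathbb R^q$ subject to

$$\mathcal X(x)=\operatorname{diag}(B_1,\dots,B_p,\ x_1I_m)\succeq0,\qquad B_j=\begin{pmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{pmatrix}. \tag{12}$$

The corresponding set $\mathcal F$ consists of the pairs $(\mathcal X(x),Y)$ for which $Y\bullet\partial\mathcal X/\partial x_j$ is $0$ for $j<q$ and $1$ for $j=q$.

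**Lemma 5.2** *This problem has a strictly feasible pair and has defect $d$. Its central path has coordinates $x_j^c(\nu)=c_j\nu^{j/q}$ with $c_j>0$, and along the path*

$$\kappa_j\equiv\frac{x_{j-1}x_{j+1}}{\det B_j}=(q-j)\Big(j+\frac mq\Big)\qquad(1\le j\le p). \tag{13}$$

*Proof.* Suppose $\mathcal X(x)\succ0$. The pair $(\mathcal X(x),\nu\mathcal X(x)^{-1})$ lies in $\mathcal F$ exactly when $x$ is stationary for $x_q/\nu-\log\det\mathcal X(x)$. Set $\kappa_0=m$ and $\kappa_q=0$. Differentiating with respect to $\log x_j$ gives the conditions

$$\kappa_{j-1}-2\kappa_j+\kappa_{j+1}=-2\quad(1\le j\le p),\qquad x_q=\kappa_p\nu.$$

The numbers in (13) solve the first set of equations and exceed $1$. Define $x>0$ by $x_0=1$, $x_q=\kappa_p\nu$, and

$$\log x_{j-1}-2\log x_j+\log x_{j+1}=-\log(1-1/\kappa_j)\qquad(1\le j\le p).$$

Then $\mathcal X(x)\succ0$, relation (13) holds, and $x_j=c_j\nu^{j/q}$. This is the central path.

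As $\nu\to0$, the only diagonal entry of $X(\nu)$ with a nonzero limit is $x_0$. The only such entry of $Y(\nu)$ is $\nu\kappa_p/x_q=1$. Both limits have rank one, so by (2) the defect is $2p+m-2=d$. ∎

*Proof of Theorem 5.1.* We first show that the whole neighborhood lies close to the moment curve $x_j=x_1^j$. Write $\hat X(\tau)=\mathcal X(x(\tau))$. By Lemma 4.2(a),

$$(1-\beta)X(\nu(\tau))\preceq\hat X(\tau)\preceq(1-\beta)^{-1}X(\nu(\tau)).$$

Compare the determinants and diagonal entries of the blocks, and use $\kappa_j\ge m/q$. At every point of the curve we obtain

$$1-\varepsilon\le\frac{x_j^2}{x_{j-1}x_{j+1}}\le1,\qquad \varepsilon=\frac q{(1-\beta)^4m}. \tag{14}$$

Since $q^{3/q}$ is bounded and $m\ge d/2$,

$$(q^2\varepsilon)^{1/q}\le C'_\beta\,d^{-1/q} \tag{15}$$

for a constant depending only on $\beta$. If $q^2\varepsilon>1$, then (11) is trivial for $C_\beta\ge C'_\beta$. Assume therefore that $q^2\varepsilon\le1$. Multiplying the inequalities (14) gives $(1-\varepsilon)^{j(j-1)/2}\le x_1^j/x_j\le1$, and hence

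$$|x_j-x_1^j|\le q^2\varepsilon\,x_1^j\qquad(0\le j\le q). \tag{16}$$

By (b), the points $x(\tau)\in\mathbb R^{p+1}$ lie in an affine hyperplane. Thus $\sum_{j=0}^qb_jx_j(\tau)=0$ for some nonzero vector $(b_0,\dots,b_q)$. Let $\xi=x_1(0)$ and $h=\max(0,1-x_1(1)/\xi)$. Put $b(t)=\sum_jb_j\xi^jt^j$, and let $|b|_1>0$ be the sum of the absolute values of its coefficients.

If $h>0$, then $x_1(\tau)/\xi$ takes every value in $[1-h,1]$. So (16) implies

$$\max_{[1-h,1]}|b(t)|\le q^2\varepsilon\,|b|_1.$$

On the other hand, Lagrange interpolation at $q+1$ equally spaced points of this interval gives

$$|b|_1\le\sum_{i=0}^q\frac{2^q}{(h/q)^q\,i!\,(q-i)!}\,\max_{[1-h,1]}|b(t)|\le\Big(\frac{4e}h\Big)^q\max_{[1-h,1]}|b(t)|.$$

Together with (15), these inequalities show that $h\le4eC'_\beta d^{-1/q}$.

It remains to pass from $x_1$ to $\nu$. The matrix $W$ of Lemma 4.2(a) has the eigenvalue $x_1^c(\nu(\tau))/x_1(\tau)$ with multiplicity at least $m$. This ratio and its reciprocal are therefore within $\varepsilon'=\beta(1-\beta)^{-2}m^{-1/2}$ of $1$. Consequently

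$$\Big(\frac{\nu(1)}{\nu(0)}\Big)^{1/q}=\frac{x_1^c(\nu(1))}{x_1^c(\nu(0))}\ge1-h-2\varepsilon'.$$

Since $m^{-1/2}\le\sqrt2\,d^{-1/q}$, Bernoulli's inequality gives (11). ∎

**Corollary 5.3** *Fix $p$ and $\beta$, and let $d$ be sufficiently large. On problem (12), any sequence of consecutive arcs satisfying (a) and (b) of Theorem 5.1 that reduces the path parameter from $\nu_0$ to $\nu$ contains at least*

$$\frac{d^{1/q}}{2C_\beta\,q}\,\log\frac{\nu_0}{\nu}$$

*arcs. In particular, the path parameter cannot converge superlinearly.*

*Proof.* Take $d\ge4p$ so large that $u=C_\beta qd^{-1/q}\le1/2$. By (11), each arc reduces $\log\nu$ by at most $-\log(1-u)\le2u$. ∎

## A Appendix

We prove Lemma 4.3. The first step is an interpolation estimate in the manner of Turán [17], which is exponential in $N$. A harmonic majorant then reduces the dependence to $\log N$ in the exponent. This gain uses the bound on the whole positive axis. With a bound on a fixed interval alone, derivatives of exponential sums can grow linearly in $N$ [2].

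*Proof of Lemma 4.3.* Replacing $g(s)$ by $g(rs)/(M\max(1,r))$, we may assume that $M=r=1$. By conjugation we may take $y>0$. After merging terms and adding zero terms, we may also assume that there are exactly $N$ distinct exponents. The entire function $\varphi(z)=\sum_je^{c_jz}E_j$ satisfies

$$\log\|\varphi(u)\|\le\max(u,0)\qquad(u\in\mathbb R). \tag{17}$$

Fix $z\in\mathbb C$. Let $P(w)=\sum_{k<N}P_kw^k$ interpolate $w\mapsto w^z$ at the nodes $w_j=e^{c_j}\in[1,e]$. Then

$$\varphi(z)=\sum_jP(w_j)E_j=\sum_{k<N}P_k\,\varphi(k).$$

By the Hermite–Genocchi formula, a divided difference of order $l$ of $w^z$ on $[1,e]$ has modulus at most $|\binom zl|e^{|z|}$. Moreover, $|\binom zl|$ is at most the coefficient of $t^l$ in $(1-t)^{-|z|}$, and hence at most $2^{l+|z|}$. The absolute values of the coefficients of $\prod_{j\le l}(w-w_j)$ sum to at most $4^l$. Newton's interpolation formula therefore gives $\sum_k|P_k|\le(2e)^{|z|}8^N$. Together with (17), this yields

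$$\|\varphi(z)\|\le(16e^2)^N\le e^{5N}\qquad(|z|=N). \tag{18}$$

On the upper half of the disc $|z|\le N$, consider

$$h(z)=\operatorname{Re}z+\frac1\pi\operatorname{Im}\Big(z\log\frac Nz\Big)+\frac6N\operatorname{Re}z^2+12\operatorname{Im}z.$$

This function is harmonic in the interior and continuous on the closure. Writing $z=u+iv$, with argument $\psi\in[0,\pi]$, we have

$$h=u\Big(1-\frac\psi\pi\Big)+\frac v\pi\log\frac N{|z|}+\frac6N(u^2-v^2)+12v.$$

On the diameter, $h\ge\max(u,0)$. On the semicircle, $v\ge v^2/N$, so $h\ge-N/2+6N\ge5N$. By (17) and (18), $h$ dominates the subharmonic function $\log\|\varphi\|$ on the boundary, and hence throughout the half-disc.

For $0<y\le\pi/2<N$, we conclude that

$$\log\|\varphi(iy)\|\le\frac y\pi\log\frac Ny+12y\le\frac1{e\pi}+(12+\log N)\,y.$$

Since $e^{1/(e\pi)}<2$, the lemma follows. ∎
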